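# Linear Anti-Delay Optimization Protocols on Digraphs With Lossless Delays: Exact Channel Requirements and an Unbounded Gain Over Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how many signals the channels of a directed network must carry for a second-order multiagent system to solve a strongly convex problem with a coupled equality constraint, using gains that depend on neither the delays nor the problem data. The protocols considered are linear and time invariant, evaluate each local primal–dual gradient at one point, and obey a transient bound that is uniform over delays and data. The delays are bounded and lossless: they may vary and reorder a signal, but they neither drop nor duplicate it. With fewer constraints than variables, we prove that such a protocol exists if and only if the network supports a circulation of positive semidefinite matrices satisfying explicit rank inequalities. Whenever one exists, a scattering protocol with the same channel widths exists too. We then construct digraphs with $n$ agents on which mixing the waves inside the agents saves a factor $(\ln n)^{1/250}$ in total width over every scheme that routes waves between pairs of agents. Finally, both results are extended to velocity-free and integrator chain agents.**

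***Index Terms*—Communication delays, constrained optimization, directed graphs, network coding, scattering transformation.**

## I. Introduction

Distributed optimization lets a group of agents minimize a sum of private payoff functions by exchanging signals over a network [1]. These signals arrive late, and neither the delays nor the curvatures of the payoff functions are usually known. A protocol that needs no such knowledge is therefore of particular value.

On undirected graphs, such protocols are obtained from the scattering transformation of teleoperation [2]. Hatanaka et al. [3] used it to tolerate arbitrary constant delays, and Li et al. [4] treated general convex problems with constraints. Zou et al. [5] handled second-order agents with a coupled equality constraint, using gains independent of the network, the functions, and the delays. They left directed topologies and time-varying delays for future work. In all these designs, each edge carries a pair of waves in opposite directions.

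On directed graphs, that construction is unavailable. Even without delays, the standard saddle-point dynamics can diverge, and the remedy in [6] uses a Lipschitz constant. The obvious way to retain scattering is to relay each wave along a directed path, which consumes channel capacity. It is then natural to ask what capacity is really needed, whether a protocol unrelated to scattering could need less, and whether relaying is the best use of the network. The closest lower bounds concern resolvent splittings, which must store $n-1$ vectors [7], [8]. Splittings with a prescribed communication pattern are designed in [9] and [10]. These works do not characterize the capacity of delayed channels.

This article answers the three questions for the linear protocols and lossless delays defined in Section III. The contributions are as follows.

1) Unlike [3], [4], and [5], we develop a scattering protocol that needs no reverse channels and tolerates time-varying lossless delays. It is built from a circulation of positive semidefinite matrices (Theorem 1).
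2) We prove that every linear protocol with a uniform transient bound yields such a circulation on the same channel widths (Theorem 2). This gives an exact condition on every digraph, and shows that nothing is lost by using scattering.
3) We prove that routing waves between pairs of agents can be wasteful by an unbounded factor (Theorem 3).

Several ideas come from elsewhere. The separation argument in Theorem 2 is the standard one for scalings against time-varying uncertainty [11]. Here it is made to work with pure delays. Theorem 3 is related to the recent disproof of the undirected network coding conjecture [12], where the gap over a finite field is now known to be logarithmic [13]. Our waves require real coefficients, so we give a separate construction. It adapts the borrowed auxiliary wires, low-rank correction, and three-stage exchange of [14], and it amplifies a small gain by products, as in [15].

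Section II collects preliminaries and Section III states the problem. Section IV contains the main results and Section V extends them. Section VI gives examples, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the maximum norm. The operator $\mathrm{col}$ stacks vectors or matrices, $e_i$ is a coordinate vector, and $\mathbf 1$ is an all-ones vector. A contraction is a matrix of norm at most one.

## II. Preliminaries

A continuously differentiable function $g$ is $\omega$-strongly convex if $(\nabla g(z)-\nabla g(z'))^{\mathrm T}(z-z')\ge\omega\|z-z'\|^2$ for all $z,z'$.

The network is a loopless digraph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Its arcs are called channels, and parallel channels are allowed. Channel $c$ carries $m_c$ real signals, and $m_c$ is called its *width*. The channels entering and leaving agent $i$ form the sets $\mathrm{in}(i)$ and $\mathrm{out}(i)$. For a partition $\mathcal P$ of $\mathcal V$, let $\partial\mathcal P$ be the set of channels joining different parts.

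The following lemma is a form of the matroid intersection theorem.

*Lemma 1 [16]:* The largest rank in the real linear span of finitely many matrices $a_\kappa b_\kappa^{\mathrm T}$ equals the minimum of $\dim U+\dim U'$ over all subspaces $U,U'$ such that, for every $\kappa$, $a_\kappa\in U$ or $b_\kappa\in U'$.

## III. Problem Description

### A. Constrained Optimization

The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$, with $x_i\in\mathbb R^d$. As in [5], they are to solve
$$\min_z\ \sum_{i=1}^n g_i(z)\quad\text{s.t.}\quad\sum_{i=1}^nA_iz=\sum_{i=1}^nb_i,\tag{1}$$
where $g_i$, $A_i\in\mathbb R^{l\times d}$, and $b_i$ are private to agent $i$. We fix $0\le l<d$ and $\omega>0$, and put $p=d+l$.

*Assumption 1:* Problem (1) is feasible, and every $g_i$ is $\omega$-strongly convex.

Data satisfying Assumption 1 are called an *instance*, and $z^*$ denotes its solution. For $\eta=\mathrm{col}(s,\lambda)\in\mathbb R^p$, the local primal–dual gradient is
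$$\Phi_i(\eta)=\mathrm{col}\big(\nabla g_i(s)+A_i^{\mathrm T}\lambda,\ b_i-A_is\big).$$
There is a point $\eta^*=\mathrm{col}(z^*,\lambda^*)$ with $\sum_i\Phi_i(\eta^*)=0$. Moreover,
$$(\eta-\eta')^{\mathrm T}(\Phi_i(\eta)-\Phi_i(\eta'))\ge\omega\|s-s'\|^2.\tag{2}$$

### B. Delays and Protocols

If $w_c$ is sent on channel $c$, then $r_c(t)=w_c(t-T_c(t))$ is received.

*Assumption 2:* Each $T_c$ is measurable and lies between two positive constants. The map $t\mapsto t-T_c(t)$ is a measure-preserving bijection of $\mathbb R$, up to null sets.

We call such delays *lossless*. They include all positive constant delays, and all channels that deliver every packet exactly once in an arbitrary order with bounded latency. They exclude delays that stretch or compress a signal.

The energy in transit on channel $c$ at time $t$ is the integral of $\|r_c(\tau)\|^2$ over $\{\tau>t:\tau-T_c(\tau)\le t\}$. By Assumption 2, its derivative is $\|w_c\|^2-\|r_c\|^2$ almost everywhere.

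Write $r^i=\mathrm{col}(r_c)_{c\in\mathrm{in}(i)}$ and $w^i=\mathrm{col}(w_c)_{c\in\mathrm{out}(i)}$. A *linear protocol* has the form
$$\dot\xi_i=\mathsf A_i\xi_i+\mathsf B_i\begin{bmatrix}\gamma_i\\ r^i\end{bmatrix},\qquad\begin{bmatrix}\eta_i\\ w^i\end{bmatrix}=\mathsf C_i\xi_i+\mathsf D_i\begin{bmatrix}\gamma_i\\ r^i\end{bmatrix},\tag{3a}$$
$$\gamma_i=\Phi_i(\eta_i).\tag{3b}$$
The state $\xi_i$ has any finite dimension and contains $x_i$ and $v_i$. The matrices may depend on the whole graph and on $\omega$, but not on the instance or the delays. Any algebraic loop through (3b) is assumed uniquely solvable. The initial data are the states and arbitrary square-integrable signals in transit.

For two solutions of the same closed loop, let $E(t)$ be the squared norm of the difference of their states, plus the total energy in transit of the difference of their signals.

*Definition 1:* A linear protocol is *anti-delay* if the following conditions hold for all instances and all lossless delays.

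1) The closed loop has an equilibrium, and every solution satisfies $x_i(t)\to z^*$ and $v_i(t)\to0$.
2) Any two solutions satisfy $E(t)\le\Gamma E(0)$ for $t\ge0$, with $\Gamma$ independent of the instance and the delays.

*Remark 1:* The protocol of [5] has the form (3), with width $2p$ in each direction of every edge. Its Lyapunov functional gives a bound of the kind required in 2). Definition 1 does not assume passivity or a quadratic Lyapunov functional.

### C. Matrix Circulations

*Definition 2:* A *circulation* is a family of real symmetric positive semidefinite matrices $X_c$, of any common size, such that
$$\sum_{c\in\mathrm{in}(i)}X_c=\sum_{c\in\mathrm{out}(i)}X_c,\qquad i\in\mathcal V.\tag{4}$$
It is *admissible* if $\operatorname{rank}X_c\le m_c$ for every $c$, and
$$\operatorname{rank}\sum_{c\in\partial\mathcal P}X_c\ \ge\ p\,(|\mathcal P|-1)\quad\text{for every partition }\mathcal P.\tag{5}$$

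## IV. Main Results

### A. Anti-Delay Protocol Development

Given an admissible circulation, factor $X_c=W_c^{\mathrm T}W_c$, where $W_c$ has $m_c$ rows. Let $W_i^{\rm in}$ and $W_i^{\rm out}$ stack these factors over $\mathrm{in}(i)$ and $\mathrm{out}(i)$. By (4), the two stacks have the same Gram matrix. Hence there is a contraction $\Theta_i$ with $\Theta_iW_i^{\rm in}=W_i^{\rm out}$.

For a channel $c$ from $i$ to $j$, put $\delta_c=e_j-e_i$. Let $\mathcal Z=\{\mathrm{col}(\gamma_i)\in\mathbb R^{np}:\sum_i\gamma_i=0\}$. We claim that there are $F_c\in\mathbb R^{m_c\times p}$ such that
$$K=\sum_c(\delta_c\otimes I_p)F_c^{\mathrm T}W_c\quad\text{has range }\mathcal Z.\tag{6}$$

As the $F_c$ vary, $K$ ranges over a space spanned by rank-one matrices. For subspaces $U,U'$ as in Lemma 1, each channel either has $\delta_c\otimes\mathbb R^p\subseteq U$ or has all rows of $W_c$ in $U'$. Let $\mathcal P$ consist of the connected components formed by the channels of the first kind, ignoring directions. Then $\dim U\ge p(n-|\mathcal P|)$, and (5) gives $\dim U'\ge p(|\mathcal P|-1)$. Thus some $K$ has rank at least $p(n-1)=\dim\mathcal Z$. Its range lies in $\mathcal Z$, which proves (6).

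Stack the $F_c$ into $F_i^{\rm in}$ and $F_i^{\rm out}$, and put $s_i=x_i+v_i$ and $\eta_i=\mathrm{col}(s_i,\lambda_i)$. The protocol is
$$w^i=\Theta_i(r^i-F_i^{\rm in}\eta_i)+F_i^{\rm out}\eta_i,\tag{7a}$$
$$\begin{bmatrix}u_i+v_i\\ \dot\lambda_i\end{bmatrix}=-\Phi_i(\eta_i)+(F_i^{\rm in})^{\mathrm T}\big(r^i-\tfrac12F_i^{\rm in}\eta_i\big)-(F_i^{\rm out})^{\mathrm T}\big(w^i-\tfrac12F_i^{\rm out}\eta_i\big).\tag{7b}$$
The left side of (7b) equals $\dot\eta_i$. Each agent thus removes its estimate from the incoming waves, mixes what remains, and adds its estimate to the outgoing waves.

*Theorem 1:* For every admissible circulation, protocol (7) is anti-delay, with $\Gamma=10$.

*Proof:* Set $\eta_i=\eta^*$ and $w_c=r_c=W_ca+F_c\eta^*$. Then (7a) holds for every $a$, and $\dot\eta_i=0$ for all $i$ amounts to
$$Ka=\mathrm{col}(\Phi_i(\eta^*))-\tfrac12\sum_c(\delta_c\otimes I_p)F_c^{\mathrm T}F_c\eta^*.$$
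The right side lies in $\mathcal Z$. By (6), an equilibrium with $x_i=z^*$ and $v_i=0$ exists.

Let tildes denote differences of two solutions. Use (2), the identity $2y^{\mathrm T}(r-y/2)=\|r\|^2-\|r-y\|^2$, and $\|\Theta_i\|\le1$ to obtain
$$\frac{d}{dt}\|\tilde\eta_i\|^2\le-2\omega\|\tilde s_i\|^2+\|\tilde r^i\|^2-\|\tilde w^i\|^2.$$
Let $Y$ be $\sum_i\|\tilde\eta_i\|^2$ plus the energy in transit of the difference. Summing over the agents gives
$$\dot Y\le-2\omega\sum_i\|\tilde s_i\|^2.\tag{8}$$
Since the delays are bounded below, solutions exist by the method of steps. By (8), they are unique and global.

We have $Y(t)\le Y(0)\le2E(0)$. The relation $\dot{\tilde x}=-\tilde x+\tilde s$ for the stacked vectors then gives $\|\tilde x(t)\|^2\le2E(0)$. Hence $E\le3\|\tilde x\|^2+2Y\le10E(0)$.

Now compare a solution with the equilibrium. By (8), $\eta_i$ is bounded and $\tilde s_i$ is square integrable. Everything received during an interval shorter than the least delay is in transit at the start of that interval. Thus $\dot s_i$ has uniformly bounded energy on such intervals, and $s_i$ is uniformly continuous. Barbalat's lemma gives $s_i\to z^*$. Therefore $x_i\to z^*$ and $v_i=s_i-x_i\to0$. □

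### B. Necessity of the Circulation

Fix an arbitrary anti-delay protocol. A *steady state* is a constant solution of (3a) with $r_c=w_c$, where (3b) is not imposed. Steady states form a linear space.

*Lemma 2:* The values of $(\eta_i,\gamma_i)_{i\in\mathcal V}$ that occur in steady states are exactly those with $\eta_1=\dots=\eta_n$ and $\mathrm{col}(\gamma_i)\in\mathcal Z$.

*Proof:* Take a steady state with $\eta_i=\mathrm{col}(s_i,\lambda_i)$ and $\gamma_i=\mathrm{col}(\gamma_i',\gamma_i'')$. Choose any $h_i\ge\omega$ and any $A_i$ whose sum $B$ has rank $l$. The steady state is an equilibrium of the instance
$$\nabla g_i(z)=h_i(z-s_i)+\gamma_i'-A_i^{\mathrm T}\lambda_i,\qquad b_i=\gamma_i''+A_is_i.$$
Hence all $x_i$ equal a point $x$ that solves each of these instances. That is,
$$\sum_i\big(h_i(x-s_i)+\gamma_i'-A_i^{\mathrm T}\lambda_i\big)\in\operatorname{range}B^{\mathrm T},\qquad\sum_iA_i(x-s_i)=\sum_i\gamma_i''.$$
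Since $l<d$, only the zero vector lies in $\operatorname{range}B^{\mathrm T}$ for every such $B$. Varying $h_i$ gives $s_i=x$, and so $\sum_i\gamma_i''=0$. Varying $A_i$ and $A_j$ with their sum fixed gives $\lambda_i=\lambda_j$. It then follows that $\sum_i\gamma_i'=0$.

For the converse, put $B_0=[I_l\ \ 0]$ and
$$J=\begin{bmatrix}I_d&B_0^{\mathrm T}\\-B_0&0\end{bmatrix},$$
which is invertible. Given $\eta^\circ\in\mathbb R^p$ and $\gamma^\circ\in\mathcal Z$, consider the instance $\Phi_i(\eta)=\omega J(\eta-\eta^\circ)+\gamma_i^\circ$. It has an equilibrium. By the first part, this equilibrium has $\eta_i=\eta^\circ$ and $\gamma_i=\gamma_i^\circ$. □

Select a steady state for each $(\eta,\gamma)\in\mathbb R^p\times\mathcal Z$, depending linearly on this pair. Let $w(\eta,\gamma)$ be its stacked channel signals. The next lemma replaces the dynamics of the agents by one constant matrix.

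*Lemma 3:* There is a square matrix $M$, with blocks indexed by channels, that has the following properties.

1) The block $M_{cc'}$ vanishes unless $c'$ enters the agent that $c$ leaves.
2) $Mw(0,\gamma)=w(0,\gamma)$ for all $\gamma\in\mathcal Z$.
3) Let $S^0$ be a matrix with $N$ columns, and define block rows by $S_c^{j+1}=(MS^j)_cO_c^j$, where the $O_c^j$ are arbitrary $N\times N$ contractions. Then $\|S^k\|_F^2\le\Gamma\|S^0\|_F^2$ for all $k$.
4) Let $\mathcal F$ be a set of channels. Among the columns of $M$ outside $\mathcal F$, let $Q$ consist of the rows outside $\mathcal F$, and $Q'$ of the rows in $\mathcal F$. Then, for all $y$ and $k\ge1$,
$$\|Q^ky\|^2+\sum_{j<k}\|Q'Q^jy\|^2\le\Gamma\|y\|^2.$$

*Proof:* Consider the instance $\Phi_i(\eta)=hJ\eta$, with $h\ge\omega$. Closing the loops (3b) but not the channels gives a linear system from $r$ to $w$. Let all delays equal $\Lambda$. Then $r$ on $[0,\Lambda]$ belongs to the initial data, and $w$ on $[0,\Lambda]$ is in transit at time $\Lambda$. Comparison with the zero solution gives
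$$\int_0^\Lambda\|w\|^2dt\le\Gamma\Big(\|\xi(0)\|^2+\int_0^\Lambda\|r\|^2dt\Big).$$
As $\Lambda$ is arbitrary, the free responses of $w$ are square integrable, and the transfer matrix is stable with norm at most $\sqrt\Gamma$. Let $M_h$ be its static gain. Let $M$ be a limit point of $M_h$ as $h\to\infty$. Property 1) is immediate.

The steady state selected for $(J^{-1}\gamma_i/h,\gamma)$ satisfies (3b) at agent $i$. Since free responses decay, its channel signals satisfy $w=M_hw$ in the rows $\mathrm{out}(i)$. Letting $h\to\infty$ proves 2).

It suffices to prove 3) and 4) for $M_h$. In 3), $S^k$ is affine in each $O_c^j$ separately, and every contraction is a convex combination of orthogonal matrices. We may therefore take all $O_c^j$ orthogonal.

Let $\zeta$ be an isomorphism of measure spaces from $[0,1)$ onto $\mathbb R^N$ with the standard Gaussian measure. For orthogonal $O$, the map $\zeta^{-1}\circ O\circ\zeta$ is a measure-preserving bijection of $[0,1)$. Composition with it turns the signal $S\zeta$ into $SO\zeta$. Also, $\int_0^1\|S\zeta\|^2dt=\|S\|_F^2$.

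Divide time into frames of length $\Lambda$, each identified with $[0,1)$. Channel $c$ delivers every frame two frames later. For $0\le j<k$, it also rearranges frame $2j$ by the bijection associated with $O_c^j$. These delays are lossless. Start from $\xi(0)=0$, with $S^0\zeta$ arriving in frame $0$ and nothing else in transit.

Measure time in units of $\Lambda$, and let $\Lambda\to\infty$. By Plancherel's theorem and dominated convergence, the map from $r$ to $w$ stays bounded and converges strongly in $L_2$ to multiplication by $M_h$. A fixed number of frames involves only finitely many passes through this map. Hence the signal received in frame $2k$ converges to $S^k\zeta$. That signal is in transit at time $2k\Lambda$, so Definition 1 gives 3).

For 4), use the constant delay $k\Lambda$ on $\mathcal F$ and $\Lambda$ elsewhere. Let the constant signal $y$ arrive outside $\mathcal F$ in frame $0$, with all other initial data zero. In the same limit, the energy in transit at time $k\Lambda$, divided by $\Lambda$, is the left side of 4). □

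*Theorem 2:* Under Assumptions 1 and 2, with $l<d$, an anti-delay linear protocol with widths $m_c$ exists if and only if an admissible circulation exists.

*Proof:* Sufficiency is Theorem 1. For necessity, take $M$ from Lemma 3.

*Step 1 (Scaling).* For each $\varepsilon>0$, we claim that some positive definite $D$, block diagonal by channels, satisfies $M^{\mathrm T}DM\prec(1+\varepsilon)^2D$. Otherwise, separation from the positive definite cone gives $\Sigma=SS^{\mathrm T}\ne0$ with
$$(M\Sigma M^{\mathrm T})_{cc}\succeq(1+\varepsilon)^2\Sigma_{cc}\quad\text{for all }c.$$
These inequalities give contractions $O_c$ with $(MS)_cO_c=(1+\varepsilon)S_c$. The recursion in Lemma 3 then produces $S^k=(1+\varepsilon)^kS$, contradicting property 3).

Let $\bar M$ be a limit point of $D^{1/2}MD^{-1/2}$ as $\varepsilon\to0$. It is a contraction with the zero pattern of property 1). Corresponding principal block submatrices of $M$ and $\bar M$ have the same characteristic polynomial.

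*Step 2 (Circulation).* Let the columns of $W$ form a basis of $\ker(I-\bar M)$, and put $X_c=W_c^{\mathrm T}W_c$. Then $\operatorname{rank}X_c\le m_c$. If $w=\bar Mw$, the zero pattern and $\|\bar M\|\le1$ give
$$\sum_{c\in\mathrm{out}(i)}\|w_c\|^2\le\sum_{c\in\mathrm{in}(i)}\|w_c\|^2.$$
The two sides have the same sum over $i$. Equality therefore holds for each $i$, which is (4).

*Step 3 (Rank inequalities).* Fix $\mathcal P$ and put $\mathcal F=\partial\mathcal P$. Let $Q$ and $\bar Q$ be the principal submatrices of $M$ and $\bar M$ outside $\mathcal F$. The matrices $\bar M$ and $\bar Q$ are contractions. By property 4), $M$ and $Q$ have bounded powers. For all four matrices, the algebraic and geometric multiplicities of the eigenvalue $1$ thus agree.

A fixed vector of $\bar M$ that vanishes on $\mathcal F$ restricts to a fixed vector of $\bar Q$. Consequently,
$$\begin{aligned}\operatorname{rank}\sum_{c\in\mathcal F}X_c&\ge\dim\ker(I-\bar M)-\dim\ker(I-\bar Q)\\&=\dim\ker(I-M)-\dim\ker(I-Q).\end{aligned}\tag{9}$$
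By property 4), $Qy=y$ implies $Q'y=0$. Hence $\ker(I-Q)$, padded with zeros, is exactly the space of fixed vectors of $M$ that vanish on $\mathcal F$. The last expression in (9) is therefore the rank of the restriction $w\mapsto w_{\mathcal F}$ on $\ker(I-M)$. By property 2), it is at least the rank of $\gamma\mapsto w_{\mathcal F}(0,\gamma)$ on $\mathcal Z$.

Suppose that $w_{\mathcal F}(0,\gamma)=0$. Keep the selected steady state on one part of $\mathcal P$, and set it to zero elsewhere. The result is again a steady state. By Lemma 2, the $\gamma_i$ sum to zero over that part. The kernel of the above map thus has dimension at most $p(n-|\mathcal P|)$. Its rank is at least $p(|\mathcal P|-1)$, which proves (5). □

*Remark 2:* Any anti-delay linear protocol can thus be replaced by (7) without widening a channel. The necessity proof uses both reordering and the uniformity of $\Gamma$. We do not claim that (5) is necessary for protocols that only tolerate constant delays.

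### C. Gain Over Routing

In *routed scattering*, each of the $p$ coordinates is assigned a connected undirected graph on $\mathcal V$. Each of its edges exchanges at least one scalar wave in each direction, and every wave is relayed along a directed path on wires of its own. This is how the designs of [3], [4], and [5] would be run over a digraph.

Let $\rho(\mathcal G)$ be the weight of a minimum spanning tree on $\mathcal V$, where the pair $\{i,j\}$ has weight $\operatorname{dist}(i,j)+\operatorname{dist}(j,i)$. Routed scattering needs total width $\sum_cm_c\ge p\rho(\mathcal G)$. We show that (7) can need much less.

A *link* is an ordered pair of nodes. A *loading* assigns to each link a real square matrix of rank at most one, all of a common size, which is regarded as a flow along the link. One list of links *emulates* another if, for every loading of the second, some loading of the first has the same net outflow at every node. Emulation is transitive and is preserved by unions of lists. A path emulates the link joining its ends.

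For a list $\mathcal U$ of elements of a finite abelian group, let $\mathrm{Cay}(\mathcal U)$ list the links $(x,x+u)$ for all group elements $x$ and all $u\in\mathcal U$.

*Lemma 4:* There are lists $\mathcal U$ and $\mathcal W$ of vectors in $\mathbb Z^{18}$ with the following properties.

1) $\mathcal U$ has $8991$ members, each with $\|u\|_\infty=1$.
2) $\mathcal W$ has $2106$ members. They are entrywise nonnegative, and their maximum norms are at most $8$ and sum to $9072$.
3) $\mathrm{Cay}(\psi\mathcal U)$ emulates $\mathrm{Cay}(\psi\mathcal W)$ for every homomorphism $\psi$ from $\mathbb Z^{18}$ to a finite abelian group.

*Proof:* A *stage* on nodes $\mathsf a,\mathsf b,\mathsf s,\mathsf t$ consists of the links $(\mathsf s,\mathsf b)$, $(\mathsf a,\mathsf t)$, and $(\mathsf s,\mathsf t)$, loaded with $\alpha\beta^{\mathrm T}$, $\mu\nu^{\mathrm T}$, and $\alpha\nu^{\mathrm T}$, respectively. Its outflows at $\mathsf s$ and $\mathsf a$ are $\alpha(\beta+\nu)^{\mathrm T}$ and $\mu\nu^{\mathrm T}$. Its inflows at $\mathsf b$ and $\mathsf t$ are $\alpha\beta^{\mathrm T}$ and $(\mu+\alpha)\nu^{\mathrm T}$.

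*Step 1 (Three stages make an exchange).* On a ladder with nodes $P_0,\dots,P_3$ and $R_0,\dots,R_3$, take the following stages.

| Stage | $(\mathsf a,\mathsf b,\mathsf s,\mathsf t)$ | $(\alpha,\beta,\mu,\nu)$ |
|---|---|---|
| 1 | $(R_0,P_1,P_0,R_1)$ | $(a,\ a'-b',\ b,\ b')$ |
| 2 | $(P_1,R_2,R_1,P_2)$ | $(a+b,\ a',\ -a,\ b'-a')$ |
| 3 | $(R_2,P_3,P_2,R_3)$ | $(b,\ b',\ -a-b,\ -a')$ |

The flows cancel at $P_1,R_1,P_2,R_2$. What remains is the net outflow of the links $(P_0,R_3)$ and $(R_0,P_3)$, loaded with arbitrary $aa'^{\mathrm T}$ and $bb'^{\mathrm T}$.

*Step 2 (Bundling stages).* Consider nine stages, indexed by $j$, that share $\mathsf a$ and $\mathsf b$. Add $72$ links $(\mathsf a,\mathsf b)$ with arbitrary loads $y_{jk}y_{jk}'^{\mathrm T}$, $j\ne k$. We reproduce the net outflow of this bundle without the links $(\mathsf s_j,\mathsf t_j)$, as follows.

| Link | Load |
|---|---|
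| $(\mathsf a,\mathsf s_j)$, one for each $k\ne j$ | $y_{jk}(y_{jk}'+\nu_k)^{\mathrm T}$ |
| $(\mathsf s_j,\mathsf t_k)$, $j\ne k$ | $(y_{jk}-\alpha_j)(y_{jk}'+\nu_k)^{\mathrm T}$ |
| $(\mathsf t_k,\mathsf b)$, one for each $j\ne k$ | $(y_{jk}-\alpha_j)y_{jk}'^{\mathrm T}$ |
| $(\mathsf s_j,\mathsf b)$ | $\alpha_j\big(\beta_j+\nu_j+\sum_{k\ne j}(y_{jk}'+\nu_k)\big)^{\mathrm T}$ |
| $(\mathsf a,\mathsf t_k)$ | $\big(\mu_k+\alpha_k-\sum_{j\ne k}(y_{jk}-\alpha_j)\big)\nu_k^{\mathrm T}$ |
| $(\mathsf a,\mathsf b)$, once | $-(\sum_j\alpha_j)(\sum_k\nu_k)^{\mathrm T}$ |

The net outflow at $\mathsf s_j$ is $\alpha_j(\beta_j+\nu_j)^{\mathrm T}$. The net inflow at $\mathsf t_k$ is $(\mu_k+\alpha_k)\nu_k^{\mathrm T}$. The net outflow at $\mathsf a$ is $\sum y_{jk}y_{jk}'^{\mathrm T}+\sum\mu_k\nu_k^{\mathrm T}$. These are the required values, and the value at $\mathsf b$ follows by conservation.

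*Step 3 (Placing the ladders).* We suppress $\psi$ from the notation. For $i,j\in\{1,\dots,9\}$, define vectors in $\mathbb Z^9\times\mathbb Z^9$ by
$$\sigma_{ij}=(2e_i,\ 2e_j),\qquad\theta_{ij}=(2e_i-\mathbf 1,\ \mathbf 1-2e_j).$$
For each $i,j$ and each group element $x$, place a ladder with $R_\kappa=x+\kappa\sigma_{ij}$ and $P_\kappa=R_\kappa+\theta_{ij}$. Its two exchanged links have displacements $3\sigma_{ij}\pm\theta_{ij}$, each with largest entry $7$.

In stages 1 and 3, $\mathsf b-\mathsf a=(4e_i-\mathbf 1,\mathbf 1)$ does not depend on $j$. We bundle these stages by stage number, $i$, and $\mathsf a$. In stage 2, $\mathsf b-\mathsf a=(\mathbf 1,4e_j-\mathbf 1)$ does not depend on $i$. We bundle these stages by $j$ and $\mathsf a$. This gives $27$ bundles of nine stages per group element.

The links in the first three rows of the second table have displacements
$$\pm\theta_{ij},\qquad(\mathbf 1,\ 2e_j+2e_{j'}-\mathbf 1),\qquad(2e_i+2e_{i'}-\mathbf 1,\ \mathbf 1),$$
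with $j\ne j'$ and $i\ne i'$. All have norm $1$. The next two rows have norm $2$, and the last has norm $3$. After subdivision, a bundle therefore uses $3\cdot72+2\cdot18+3=255$ unit links.

Per group element, these links emulate $27\cdot72=1944$ links with largest displacement entry $3$, and $162$ links with largest entry $7$. No entry is below $-1$. Extend each of these $2106$ links by a unit link with the all-ones displacement, and let $\mathcal W$ list the resulting displacements. The number of unit links used is $27\cdot255+2106=8991$. The norms in $\mathcal W$ sum to $1944\cdot4+162\cdot8=9072$. □

*Theorem 3:* There are strongly connected digraphs $\mathcal G$ with arbitrarily many agents $n$ such that, for every $p$, some anti-delay protocol of the form (7) has
$$\sum_cm_c\le\frac{p\,\rho(\mathcal G)}{(\ln n)^{1/250}}.$$

*Proof:* Let $\mathcal U_k$ and $\mathcal W_k$ list all $k$-fold tensor products of members of $\mathcal U$ and $\mathcal W$. Members of $\mathcal U_k$ have norm $1$. Members of $\mathcal W_k$ are nonnegative, and their norms are at most $8^k$ and sum to $9072^k$.

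Consider all sums of at most $8^k$ terms of the form $\pm u$ or $-v$, with $u\in\mathcal U_k$ and $v\in\mathcal W_k$. There are at most $L=(3\cdot8991^k)^{8^k}$ such sums, and their entries are smaller than $L$ in absolute value. Take a prime $N\in(L,2L]$. A uniformly random homomorphism to $\mathbb Z_N$ annihilates a given nonzero sum with probability $1/N$. Hence some homomorphism $\varphi$ annihilates no nonzero sum.

With all tensor factors but one fixed, $\varphi$ is a homomorphism in the remaining factor. Applying Lemma 4 to one factor at a time shows that $\mathrm{Cay}(\varphi\mathcal U_k)$ emulates $\mathrm{Cay}(\varphi\mathcal W_k)$.

Construct $\mathcal G$ as follows. Take one agent for each element of $\mathbb Z_N$, and two opposite channels for each link of $\mathrm{Cay}(\varphi\mathcal U_k)$. For each link $q=(x,x+\varphi(v))$ of $\mathrm{Cay}(\varphi\mathcal W_k)$, add a *terminal* agent with one channel from $x+\varphi(v)$ and one channel to $x$. Since $N$ is prime, the links generated by any single $u\in\mathcal U_k$ contain a spanning path of $\mathbb Z_N$. Thus $\mathcal G$ is strongly connected. It has $n=N(1+2106^k)$ agents, so $\ln n=O(k8^k)$.

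*Cost of routing.* Consider a closed walk through a terminal of type $v$, and suppose that its length is less than $\|v\|_\infty$. Its total displacement is one of the sums above and is annihilated by $\varphi$. But all members of $\mathcal W_k$ are nonnegative, so this sum is negative in a coordinate where $v$ attains its norm. This contradicts the choice of $\varphi$. Root any spanning tree in $\mathbb Z_N$ and charge each terminal for the edge to its parent. This gives
$$\rho(\mathcal G)\ge N\cdot9072^k.\tag{10}$$

*Cost of mixing.* Load each link $q$ of $\mathrm{Cay}(\varphi\mathcal W_k)$ with $e_qe_q^{\mathrm T}$, and take an emulating loading. If a unit link carries $ab^{\mathrm T}$, assign
$$\tfrac14(a+b)(a+b)^{\mathrm T}\quad\text{and}\quad\tfrac14(a-b)(a-b)^{\mathrm T}$$
to its forward and backward channels. Their difference is the symmetric part of $ab^{\mathrm T}$. The net outflows being emulated are symmetric, so they are unchanged. Assigning $e_qe_q^{\mathrm T}$ to both channels of terminal $q$ therefore gives a circulation.

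For each edge of the spanning path, append a new coordinate, with diagonal entry $1$ on the two channels of that edge and $0$ elsewhere. This path and the outgoing channels of the terminals form a spanning tree. At least $|\mathcal P|-1$ of its edges cross any partition $\mathcal P$, and each puts a different coordinate vector in the range of $\sum_{c\in\partial\mathcal P}X_c$. Thus (5) holds for $p=1$. A direct sum of $p$ copies handles general $p$. By Theorem 1, there is an anti-delay protocol of total width
$$2p\big(N\cdot8991^k+N\cdot2106^k+N-1\big)\le4pN\cdot8991^k.$$
By (10), it saves a factor of at least $\frac14(112/111)^k$. Since $112/111>8^{1/250}$ and $\ln n=O(k8^k)$, this exceeds $(\ln n)^{1/250}$ for all large $k$. □

*Remark 3:* Theorem 3 is asymptotic. Its networks are very large, and the exponent has not been optimized. It shows that, in general, neither the condition of Theorem 2 nor its optimal total width can be matched within a constant factor by packing round trips.

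## V. Extensions

Consider the integrator chains $x_i^{(q_i)}=u_i$, with possibly different orders $q_i\ge1$, where only $x_i$ is measured. The case $q_i=2$ is the velocity-free problem of [5]. In Definition 1, replace $v_i\to0$ by the convergence to zero of the first $q_i-1$ derivatives of $x_i$.

*Corollary 1:* Theorems 2 and 3 remain valid for these agents, with (7) run as an internal reference generator. The constant $\Gamma$ may depend on the orders $q_i$.

*Proof:* The necessity proof uses only (3), the existence of an equilibrium, $x_i\to z^*$, and the transient bound. For sufficiency, run (7) with $\eta_i$ as an internal state and $\dot\eta_i$ on the left of (7b). Each chain is controllable and observable, so a fixed linear dynamic controller driven by $x_i-s_i$ stabilizes it. For constant $s_i$, the equilibrium of this loop has $x_i=s_i$ and all derivatives zero. The loop is a fixed stable linear system with input $s_i$. It therefore inherits both the convergence and the uniform bound from (8). □

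## VI. Examples

### A. Example 1: Directed Ring

On a ring, (4) forces all $X_c$ to be equal. The partition into singletons then requires $m_c\ge p(n-1)$ on every channel. The choice $X_c=I_{p(n-1)}$ attains this bound. In particular, no anti-delay linear protocol with widths independent of $n$ exists on all strongly connected digraphs.

### B. Example 2: Undirected Graph

Suppose that edge $e$ has width $m_e$ in each direction. Order the parts of $\mathcal P$. For any vector $a$, the numbers $a^{\mathrm T}X_ca$ form a nonnegative scalar circulation. If this circulation vanishes on all channels going backward between parts, it vanishes on all of $\partial\mathcal P$. Thus (5) implies that the crossing edges satisfy $\sum_em_e\ge p(|\mathcal P|-1)$.

By the theorem of Tutte [17] and Nash-Williams [18], these inequalities hold exactly when $p$ spanning trees can be packed with each edge $e$ used at most $m_e$ times. Conversely, such a packing gives an admissible diagonal circulation, with one coordinate for each tree edge. Routing is therefore optimal on undirected graphs, and the gain in Theorem 3 depends on the presence of one-way channels.

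## VII. Conclusion

For linear protocols with a uniform transient bound under lossless delays, admissible matrix circulations characterize the channel widths that permit exact constrained optimization on any digraph. The scattering protocol (7) attains every such choice of widths, and its mixing of waves can outperform routing by an unbounded factor. It remains open whether the same condition is necessary when only constant delays must be tolerated, and how large the gain over routing can be.
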